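# Convergence rates for the cycle Gibbs sampler in financial network reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gandy and Veraart reconstruct interbank liabilities from their row and column sums with a Gibbs sampler, and prove that its moves connect any two matrices that have connected support and no ties. We give rates of convergence for the same sampler. We assume that the link probabilities are below one and that every admissible matrix has connected support, which holds for almost all feasible margins. The sampler is then uniformly ergodic, with an explicit rate. Our main result is a spectral gap of at least $n^{-C}$ for $n$ banks. It needs three further conditions: the exponential rates are sums of a row and a column effect, boundedly many entries of each row and column are fixed, and the margins and prior weights are balanced up to a small power of $n$. The sampler then mixes in polynomially many steps from every matrix supported on a tree. The exponent $C$ is large.

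**Key words:** Financial network, Gibbs sampler, spectral gap, transportation polytope, Bochner inequality.

## 1 Introduction

A stress test of an interbank market depends on who owes what to whom, but the available data often consist of totals for each bank. Gandy & Veraart (2017) put a prior on the liabilities matrix under which each entry is either zero or exponentially distributed. They condition on the totals and sample the posterior by updating entries along cycles. Default probabilities computed in this way can be trusted only if the sampler converges within the time for which it is run.

Their Theorem 4.1 addresses the first part of this question. If two admissible matrices have connected supports and no tied positive entries, then some sequence of moves leads from one to the other. The theorem bounds neither the length nor the probability of the sequence, and Harris recurrence is left open.

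We make two contributions. Both assume that link probabilities are below one and that all admissible matrices have connected support. First, the sampler converges geometrically from every starting matrix, with or without ties, at an explicit rate (Theorem 3.1). Second, its spectral gap is at least $n^{-C}$ if the rates are additive, each bank has boundedly many fixed entries, and the margins and prior weights are balanced (Theorem 3.3). This covers the homogeneous model for every fixed link probability in $(0,1)$, when the totals are of comparable size. The algorithm is not modified.

The closest later work is that of Scott & Gandy (2021). They derive the conditional law along a cycle rigorously, and prove irreducibility for a variant with state-dependent cycle selection when only the totals are conditioned on. Scott & Gandy (2018) treat integer weights. Glaviano & Miccichè (2026) prove ergodicity of a related chain with a uniform target and assess its mixing empirically. We know of no earlier polynomial bound for the posterior considered here.

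Quantitative results exist for uniform targets with fixed margins. Fu et al. (2026) find the sharp worst-case gap of the swap chain on binary matrices, and OpenAI (2026) sample integer tables in expected polynomial time. Gibbs samplers for the uniform law on a convex body are studied by Diaconis et al. (2012), Smith (2014), Laddha & Vempala (2020) and Narayanan & Srivastava (2022). These results do not apply to our posterior. Because of the atoms at zero, it is a mixture over exponentially many faces of a polytope, of different dimensions, and it is not log-concave.

Our proof uses several known ideas. Splitting a chain into motion within and between pieces follows Madras & Randall (2002), and treating a bad region separately follows Bakry et al. (2008). The Bochner identity for birth and death chains is from Boudou et al. (2006) and Kondratiev et al. (2013). Its form for set families is in Göbel et al. (2026), who reprove a criterion of Chen et al. (2025); see also Chen & Wang (2026). Lemma C.3 uses the two-sided deformation of Pfister (1981), and the smoothing in Appendix D is in the spirit of Narayanan & Srivastava (2022). We add three things: a curvature bound from the log-concavity of face volumes, a continuity argument that needs this bound only at typical supports, and switchings that lead out of poorly connected matrices.

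## 2 The network of liabilities and its posterior distribution

Consider $n\ge2$ banks. In the basic model of Gandy & Veraart (2017) the liabilities are independent. Entry $e=(i,j)$ is positive with probability $p_e$, and is then exponential with rate $\lambda_e$.

Let $E$ be the set of positions that are unobserved and have $p_e>0$. All other entries are fixed, and we subtract them from the row and column sums. The remaining sums form the vector of *margins* $b\in\mathbb R^{2n}$. We regard $E$ as a bipartite graph whose $2n$ nodes are the rows and the columns. For any position $e$, let $\beta_e\in\mathbb R^{2n}$ be the indicator of its row and its column. The admissible matrices form the polytope
$$P=\Big\{x\in[0,\infty)^E:\ \sum_e x_e\beta_e=b\Big\}.$$
Write $S(x)=\{e:x_e>0\}$ for the support of $x$, and $F_S=\{x\in P:S(x)=S\}$.

**Assumption 2.1.** We have $p_e<1$ for all $e\in E$. The polytope $P$ is nonempty, and the support of every $x\in P$ connects all $2n$ nodes.

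Connectedness follows if no set of row margins has the same sum as a set of column margins, except when both sets are empty or both are full. This is condition (11) of Gandy & Veraart (2017), and it fails only on finitely many hyperplanes. It is stronger than what their Theorem 4.1 requires, namely connectedness of the two given matrices. Example 3.2 shows that convergence can fail without it.

A *circulation* on $S$ is a vector $z\in\mathbb R^S$ with $\sum_e z_e\beta_e=0$. A matrix with given margins and support in $S$ is determined by its entries outside a spanning forest of $S$. Let $\mathrm{vol}_S$ be Lebesgue measure in these entries. It does not depend on the forest, since it gives the lattice of integer circulations covolume one. Put
$$t_e=\frac{1-p_e}{p_e\lambda_e}.$$
Under Assumption 2.1 only connected supports produce margins near $b$. For each of them, passing from the tree entries to the margins is a unimodular change of variables. The posterior is therefore
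$$\pi(dx)\ \propto\ \sum_S\Big(\prod_{e\in E\setminus S}t_e\Big)\exp(-\lambda\cdot x)\,\mathbb I(x\in F_S)\,\mathrm{vol}_S(dx).\tag{1}$$

## 3 Convergence of the Gibbs sampler

### 3.1 Cycle updates

A step of the sampler draws $k\in\{2,\dots,n\}$ with probability $2^{n-k}/(2^{n-1}-1)$. It then draws $k$ ordered rows and $k$ ordered columns uniformly without replacement, and these define a cycle $\eta$. A given cycle with $r$ entries is thus chosen with probability $q_\eta\ge(2n)^{-r}$.

If $\eta\not\subseteq E$, nothing happens. Otherwise let $s_\eta$ be the circulation with entries $\pm1$ along $\eta$, and consider the segment $\{x+\Delta s_\eta\}\cap P$. Give each point $y$ of it the weight $\exp(-\lambda\cdot y)\prod_{e\in\eta:\,y_e=0}t_e$. Algorithm 1 of Gandy & Veraart (2017) acts as follows.

- If each endpoint has exactly one zero on $\eta$, it samples according to these weights, with respect to $d\Delta$ plus unit masses at the endpoints.
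- Otherwise it moves to the endpoint with more zeros on $\eta$. If the numbers are equal, it chooses between the endpoints according to their weights.

Let $K$ be the resulting kernel. Write $\Pi_Uh$ for the conditional expectation of $h$ under $\pi$, given the entries outside $U$. By Lemma A.1, the update along $\eta$ acts on $L^2(\pi)$ as $\Pi_\eta$. Hence $K$ is reversible and positive semidefinite. Its Dirichlet form and spectral gap are
$$\mathcal E(h)=\sum_{\eta\subseteq E}q_\eta\int(h-\Pi_\eta h)^2d\pi,\qquad \mathrm{gap}(K)=\inf_h\frac{\mathcal E(h)}{\mathrm{Var}_\pi(h)}.$$

### 3.2 Convergence from every admissible matrix

**Theorem 3.1 (Uniform ergodicity).** *Suppose Assumption 2.1 holds. Let $r$ be the length of the longest cycle in $E$, or zero if there is none, and put*
$$\rho=\frac{\min_et_e}{2\max_et_e+\max_vb_v}\,\min_{x,y\in P}\exp(\lambda\cdot(x-y)),\qquad\varepsilon=\big(\rho\,(2n)^{-r}\big)^{2|E|}.$$
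*Then for all $x\in P$ and $N\ge0$,*
$$\|K^N(x,\cdot)-\pi\|_{TV}\le(1-\varepsilon)^{\lfloor N/(2|E|)\rfloor}.$$
*In particular the sampler is positive Harris recurrent. Moreover, $\mathrm{gap}(K)\ge\varepsilon/(2|E|)$.*

The proof is in Appendix A. The rate is poor for large networks, but it does not deteriorate as the margins approach a violation of Assumption 2.1. This lets us apply it to small submatrices, whose margins we cannot control.

**Example 3.2.** Take $n=6$ with only the diagonal fixed, at zero. Let the row sums be $(5,5,10,20,30,40)$ and the column sums $(50,50,1,2,3,4)$. Consider the matrix whose positive entries are
$$x_{13}=1,\ x_{16}=4,\ x_{24}=2,\ x_{25}=3,\ x_{31}=10,\ x_{61}=40,\ x_{42}=20,\ x_{52}=30.$$
Its support is a union of stars, so it has at least two zeros on every cycle. Its positive entries are distinct, so the far endpoint of a nontrivial segment has only one zero. The sampler therefore never moves. Exchanging the first two rows gives a second absorbing state, so the sampler is not ergodic.

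### 3.3 A polynomial rate

**Theorem 3.3 (Polynomial spectral gap).** *For every integer $m\ge1$ there is a constant $C$ with the following property. Let $n\ge2$ and $\kappa=m\,n^{1/10000}$. Suppose that Assumption 2.1 holds and that*

*(i) (few fixed entries) every row and column has at most $m$ positions outside $E$;*

*(ii) (additive rates) $\lambda_{ij}=\alpha_i+\alpha'_j$ on $E$, for some real vectors $\alpha,\alpha'$;*

*(iii) (balance) in some monetary unit, $n\le b_v\le\kappa n$ for all nodes $v$, and $1/\kappa\le t_e\le\kappa$ for all $e\in E$.*

*Then*
$$\mathrm{gap}(K)\ge n^{-C}.$$
*If the initial law $\mu$ satisfies $\mu\le M\pi$ and $0<\delta<1$, then $\|\mu K^N-\pi\|_{TV}\le\delta$ for all $N\ge n^C\log(M/\delta)$. For a start at any admissible matrix supported on a tree, one may take $M=(2\kappa^2n)^{n^2}$.*

Any admissible matrix can be reduced to one supported on a tree by cancelling at most $n^2$ cycles, so a suitable start is easy to compute.

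Condition (i) includes the case in which only the diagonal is known. Condition (ii) holds, given the hyperparameters, in the homogeneous, tiered, conjugate and fitness models of Gandy & Veraart (2017).

To interpret (iii), consider their homogeneous model with $\lambda=pn(n-1)/A$, where $A$ is the sum of all liabilities. Suppose the margins are within a factor $\kappa_0$ of each other, and choose the unit so that the smallest is $n$. Then $(1-p)/p^2\le t_e\le2\kappa_0/p^2$, so (iii) holds if $1-p\ge1/\kappa$ and $2\kappa_0/p^2\le\kappa$. Any fixed $p\in(0,1)$ and $\kappa_0$ are covered by a suitable $m$. One may also let $p\to0$ and $\kappa_0\to\infty$ at a small polynomial rate.

The proof has three parts. Appendix B shows that the sampler cannot be trapped among poorly connected matrices. Appendix C proves a constant spectral gap for an auxiliary chain on well connected supports. Appendix D compares that chain with $K$.

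## 4 Conclusion

Under Assumption 2.1 the cycle sampler converges from every admissible matrix. Under the further conditions of Theorem 3.3, it mixes in polynomial time from any matrix supported on a tree. Our exponent is too large to guide the choice of burn-in, and we have not optimised it or the power of $n$ in $\kappa$. The polynomial bound does not cover non-additive rates, much sparser priors, or the joint chain that also updates hyperparameters.

## A Proof of uniform ergodicity

For $U\subseteq E$, let $c_U(x)$ be the number of components of the graph whose nodes are those met by $U$ and whose edges are $S(x)\cap U$. The *fibre* of $x$ is the set of $y\in P$ that agree with $x$ outside $U$.

**Lemma A.1.** *For $\pi$-almost every $x$, the point $x$ maximises $c_U$ over its fibre. The conditional law of $x_U$ given the other entries is given by (1), with $U$ in place of $E$ and with the sum restricted to the supports of the maximisers.*

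*Proof.* Let $U$ meet $v$ nodes. Fix $S\setminus U$, and let $A_S$ be the affine hull of the projection of a nonempty $F_S$ onto the entries outside $U$. The kernel of the projection consists of the circulations on $S\cap U$. Counting dimensions gives
$$\dim A_S=|S\setminus U|-2n+1+v-c_U.$$
For almost every $x\in F_S$, the projection of $x$ lies in $A_{S'}$ only if $A_{S'}\supseteq A_S$. So every $y$ in the fibre has $c_U(y)\le c_U(x)$, with equality exactly when $A_{S(y)}=A_S$.

Extend a spanning forest of $S\cap U$ to a spanning tree of $S$. The non-tree entries outside $U$ are coordinates on $A_S$, and their fundamental cycles project to a basis of the integer vectors parallel to $A_S$. Hence $\mathrm{vol}_S$ is the product of $\mathrm{vol}_{S\cap U}$ and a measure that depends only on $A_S$. Lebesgue measures on distinct affine spaces are mutually singular, and the formula follows. ∎

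For a cycle $\eta$, the value $c_\eta(x)$ is the larger of $1$ and the number of zeros on $\eta$. The conditional law is then exactly the update of Section 3.1; compare Proposition 5.2 of Scott & Gandy (2021).

*Proof of Theorem 3.1.* If $E$ is a tree, then $P$ is a point and there is nothing to prove. Otherwise put $v=2n$ and $\rho'=\rho(2n)^{-r}$. A segment has length at most $\max_ub_u$ in the parameter $\Delta$. So when both endpoints have a single zero, the update selects each with probability at least $\rho$. In all other cases it selects an endpoint with certainty.

If $S(x)$ contains a cycle, one step therefore shrinks the support with probability at least $\rho'$. After at most $|E|-v+1$ such steps the support is a spanning tree, and we are at a vertex of $P$.

By Assumption 2.1, an edge of $P$ consists of matrices supported in a connected graph with exactly one cycle. Each of its endpoints has exactly one zero on that cycle. Thus from a vertex the sampler moves to any prescribed neighbour, or stays put, with probability at least $\rho'$.

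The graph of a network-flow polytope with $v$ nodes and $|E|$ arcs has diameter at most $|E|+v-1$ (Borgwardt et al., 2018). For a fixed vertex $x^*$ we obtain
$$K^{2|E|}(x,\{x^*\})\ge\varepsilon\quad\text{for all }x\in P.$$
Doeblin's coupling gives the total variation bound, and hence Harris recurrence.

For bounded $h$ with mean zero, the bound gives $\langle h,K^{2|E|j}h\rangle=O((1-\varepsilon)^j)$. The spectral measure of $h$ is therefore supported in $[0,(1-\varepsilon)^{1/(2|E|)}]$. Such functions are dense among those with mean zero, which gives the bound on the gap. ∎

The proof applies to any connected bipartite graph, with $v$ its number of nodes, provided that each of its cycles is chosen with probability at least $(2n)^{-r}$.

## B Leaving poorly connected matrices

From now on the conditions of Theorem 3.3 hold. By (ii), $\lambda\cdot x$ is constant on $P$ and drops out of (1). Theorem 3.1 covers every bounded range of $n$, so we take $n$ large in terms of $m$. Implicit constants may depend on $m$ and on auxiliary constants that are eventually fixed in terms of $m$. Combinatorial choices are made by taking the first option in a fixed order, so all maps are measurable.

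### B.1 Local moves

A pair $(x,y)$ is a *$k$-local move* if there is a set $U$ of at most $k$ entries such that $x=y$ outside $U$ and $c_U(x)=c_U(y)=1$.

**Lemma B.1.** *Let $k$ be fixed, and let $\nu$ be a measure on $k$-local moves whose two marginals are at most $M\pi$. Then*
$$\int(h(x)-h(y))^2d\nu\le Mn^{O(1)}\mathcal E(h).$$

*Proof.* Fix $U$. By Lemma A.1, for almost every $x$ with $c_U(x)=1$ the fibre satisfies Assumption 2.1 for the graph $U$, and the conditional law is its posterior. Apply Theorem 3.1 on this fibre to the sampler that ignores cycles outside $U$. Here $\rho\ge n^{-2}$ and $r\le k$, so integrating over fibres gives
$$\int_{\{c_U=1\}}(h-\Pi_Uh)^2d\pi\le n^{O(1)}\mathcal E(h).$$
For a move associated with $U$ we have $\Pi_Uh(x)=\Pi_Uh(y)$. Such moves therefore contribute at most $4M$ times this integral. There are $n^{O(1)}$ sets $U$. ∎

**Lemma B.2.** *Let $Z\subseteq U\subseteq E$, where $U\setminus Z$ connects all nodes met by $U$. Let $\xi$ be a random circulation on $U$ such that $\xi_Z$ has a density bounded by $D$, with $D=1$ if $Z=\emptyset$. Let $B\subseteq P$ be a set on which $x_e\le1$ for $e\in Z$, $x_e>0$ for $e\in U\setminus Z$, and almost surely $x+\xi>0$ on $U$. Then the image of $\pi|_B$ under $x\mapsto x+\xi$ is at most $(1+\kappa)^{|Z|}D\pi$. If $0<x_e\le\tau$ for all $e\in Z$ and $x\in B$, then $1+\kappa$ may be replaced by $\tau$.*

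*Proof.* Fix $S^+=S(x)\cup U$, so that the image lies in $F_{S^+}$. Choose a spanning tree of $S^+$ that avoids $Z$, and write the non-tree entries as $(x_Z,x')$. On the matrices with $S^+\setminus Z\subseteq S(x)\subseteq S^+$, the measure $\pi$ is a constant multiple of
$$\prod_{e\in Z}(t_e\delta_0+dx_e)\,dx'.$$
For fixed $x_Z$ and $\xi$, the translation of $x'$ preserves $dx'$. Averaging over $\xi$ then gives $x_Z+\xi_Z$ a density of at most $D$. Finally, the possible values of $x_Z$ have mass at most $(1+\kappa)^{|Z|}$, or $\tau^{|Z|}$ in the second case. ∎

Call an entry *heavy* if it is at least $1/4$. At every node, the heavy entries sum to at least $3n/4$.

**Lemma B.3.** *Let $x\in P$, and let $V_0$ be a nonempty set of boundedly many nodes that is connected in $S(x)$. There is a set $V\supseteq V_0$, connected in $S(x)$, with $|V|\le2|V_0|+12m+2$ and at least $2m+1$ columns, that has the following property. If $U$ is the set of all edges of $E$ within $V$, there is an integer circulation $z$ on $U$ with $|z_e|\le3|U|$, and with $z_e\ge1$ whenever $x_e$ is not heavy.*

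*Proof.* We first find $2m+1$ disjoint heavy entries, starting with one at a node of $V_0$. Let $X$ be the set of endpoints of those found so far. Let $X'$ consist of $X$ and of all nodes whose heavy entries all lead into $X$. Comparing margins gives $|X'|\le(1+2\kappa)|X|<2n$.

Since $S(x)$ is connected, some node outside $X'$ is adjacent to $X'$. It is within distance two of $X$ and has a heavy entry disjoint from $X$. Each new entry thus adds at most three nodes. Finally, for each node chosen so far, add a neighbour along a heavy entry. This defines $V$.

Let $(i,j)\in U$ be non-heavy, and take heavy entries $(i,j')$ and $(i',j)$ in $U$. By (i), one of the disjoint heavy entries $(i'',j'')$ has $(i',j''),(i'',j')\in E$. In terms of unit vectors,
$$\mathbf 1_{ij}-\mathbf 1_{i'j}+\mathbf 1_{i'j''}-\mathbf 1_{i''j''}+\mathbf 1_{i''j'}-\mathbf 1_{ij'}$$
is a circulation whose negative terms are on heavy entries. Let $z$ be the sum of these circulations over the non-heavy $(i,j)$. ∎

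Given these data, let $\zeta$ be uniform on the circulations on $U$ that are bounded by $1/2$, and put $\xi=(z+\zeta)/(32|U|)$. We call $x\mapsto x+\xi$ the *filling move*. It satisfies
$$|\xi_e|\le\frac18,\qquad x_e+\xi_e\ge\max\Big\{\frac{x_e}2,\frac1{64|U|}\Big\}\qquad(e\in U).\tag{2}$$

Choose a spanning tree $\mathcal T$ of $S(x)\cap U$, and let $Z$ be the set of non-heavy entries of $U\setminus\mathcal T$. The entries outside $\mathcal T$ are coordinates for the circulations on $U$. So $\xi_Z$ has a density bounded in terms of $|V|$ alone, and Lemma B.2 applies. The data $(V,\mathcal T,Z,z)$ take $O(n^{|V|})$ values.

### B.2 Well connected matrices

A *3-path* is a path with three edges from a row to a column. Put $\tau=n^{-6}$.

**Proposition B.4.** *There is $\delta_*>0$, depending only on $m$, with the following property. Let $G$ be the set of $x\in P$ such that*

*(G1) every row is joined to every column by at least $n^{1.95}/2$ 3-paths whose entries are all at least $\delta_*$;*

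*(G2) every positive entry exceeds $\tau$.*

*Then, for all $h\in L^2(\pi)$,*
$$\int_{P\setminus G}h^2d\pi\le\frac{14}n\int h^2d\pi+n^{O(1)}\mathcal E(h).$$

*Proof.* Call a set $B$ *unstable* if one or two random $O(1)$-local moves carry $\pi|_B$ to a measure at most $\pi/n$, with any intermediate measure at most $n^{O(1)}\pi$. Since $h(x)^2\le2h(y)^2+2(h(x)-h(y))^2$, Lemma B.1 then gives
$$\int_Bh^2d\pi\le\frac2n\int h^2d\pi+n^{O(1)}\mathcal E(h).$$
We cover $P\setminus G$ by seven unstable sets.

*Step 1: the set $B_1$ on which every row has fewer than $n^{0.99}$ heavy entries is unstable.*

Call an entry *large* if it is at least $n^{0.01}/4$. On $B_1$, the large entries of each row sum to at least $n/2$. For a constant $k$, we construct large entries $(i_1,j_1),\dots,(i_k,j_k)$ in distinct rows and columns, such that $(i_q,j_r)$ is not heavy for $q<r$.

The first is arbitrary. Given the first $r$, let $Y$ be the set of columns in which one of $i_1,\dots,i_r$ has a heavy entry. Let $I$ be the set of rows whose large entries all lie in $Y$. Then $I$ contains $i_1,\dots,i_r$, and
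$$|I|\le2\kappa|Y|\le2\kappa kn^{0.99}<n.$$
By connectedness, some row $i_{r+1}\notin I$ shares a column of the support with a row of $I$. It is within distance four of some $i_q$, and it has a large entry in a column $j_{r+1}\notin Y$.

All $k$ entries thus lie in a connected set $V_0$ of at most $5k$ nodes. Take the filling move $\xi$ for $V_0$. Let $Q$ be the set of pairs $q<r$ with $(i_q,j_r)\in E\setminus\mathcal T$ and $(i_r,j_q)\in E$. Then
$$|Q|\ge\tbinom k2-mk-|V|.$$
Take $\Delta_{qr}$ uniform on $[0,n^{0.01}/(16k)]$, independent of each other and of $\xi$, and put
$$\xi'=\sum_{(q,r)\in Q}\Delta_{qr}\big(\mathbf 1_{i_qj_r}+\mathbf 1_{i_rj_q}-\mathbf 1_{i_qj_q}-\mathbf 1_{i_rj_r}\big).$$
By (2), $x+\xi+\xi'$ is positive on $U$.

For $(q,r)\in Q$, the position $(i_q,j_r)$ belongs to $Z$, and the entry of $\xi'$ there is $\Delta_{qr}$. The density of $\xi_Z$ is bounded and is supported in $[-1/8,1/8]^Z$. Hence $(\xi+\xi')_Z$ has density $O(n^{-|Q|/100})$. Apply Lemma B.2 and sum over the data. The image of $\pi|_{B_1}$ is at most
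$$O\big(n^{|V|}\,\kappa^{|U|}\,n^{-|Q|/100}\big)\,\pi.$$
Now $|V|\le10k+12m+2$ and $|U|\le|V|^2/4$. The exponent of $n$ is therefore at most $k^2/400-k^2/200+C_1k$, where $C_1$ depends only on $m$. A large $k$ proves the claim.

*Step 2: for every constant $\delta>0$ there is a constant $\delta'\in(0,\delta)$ such that, for each $D\ge\sqrt n$, the following set $B_2(\delta,D)$ is unstable.* It consists of the $x$ that have rows $i\ne i'$ within distance four in $S(x)$ such that

- row $i$ has at least $D$ entries that are at least $\delta$, and
- fewer than $Dn^{-0.01}$ columns have entries at least $\delta'$ in both rows.

First make the filling move for a shortest path from $i$ to $i'$. By (i), $V$ contains a column $j_0$ with $(i,j_0),(i',j_0)\in E$. After the move, both entries are at least $\sigma$, and the image measure is at most $n^{C_0}\pi$. The constants $\sigma>0$ and $C_0$, and the bound on the number of changed entries, depend only on $m$.

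For a constant $k$, put $\delta'=\min(\delta,\sigma)/(3k)$. In the new matrix, at least $D/2$ columns $j\ne j_0$ have $x_{ij}\ge\delta$ and $(i',j)\in E$. Choose a set $J$ of $k$ such columns uniformly, and add
$$\sum_{j\in J}\Delta_j\big(\mathbf 1_{i'j}-\mathbf 1_{ij}+\mathbf 1_{ij_0}-\mathbf 1_{i'j_0}\big),$$
where the $\Delta_j$ are independent and uniform on $[\delta',2\delta']$.

For fixed $i,i',j_0,J$, apply Lemma B.2 with $U=\{i,i'\}\times(J\cup\{j_0\})$ and with $Z$ the set of zero entries in $U$. Summing over $Z$ gives a factor $O(\kappa^k)$. Each $J$ is chosen with probability $O(D^{-k})$.

In the final matrix, every column of $J$ has entries at least $\delta'$ in both rows, and there are at most $Dn^{-0.01}+O(1)$ such columns. So, given $i,i',j_0$, a final matrix can arise from only $O((Dn^{-0.01})^k)$ sets $J$. The final measure is therefore at most
$$O\big(n^{C_0+3}(\kappa n^{-0.01})^k\big)\,\pi.$$
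This is at most $\pi/n$ once $k$ is large in terms of $m$.

*Step 3: (G1) holds outside six unstable sets.*

Let $\delta_1$ be the constant $\delta'$ for $\delta=1/4$, and let $\delta_*$ be the constant $\delta'$ for $\delta=\delta_1$. Suppose $x$ lies outside $B_1$, $B_2(1/4,n^{0.99})$, $B_2(\delta_1,n^{0.98})$ and their three counterparts for columns.

Some row $i$ has at least $n^{0.99}$ heavy entries. Every other row within distance four of $i$ shares with it at least $n^{0.98}$ columns with entries at least $\delta_1$. In particular, no row is at distance exactly four from $i$. By connectedness, all rows are within distance two of $i$.

Hence any two rows are within distance four, and every row has at least $n^{0.98}$ entries that are at least $\delta_1$. The same holds for columns. It follows that any two rows share at least $n^{0.97}$ columns with entries at least $\delta_*$. This gives at least $(n^{0.98}-1)(n^{0.97}-1)$ of the required paths between any row and any column.

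*Step 4: the set on which (G1) holds and (G2) fails is unstable.*

Take $e$ with $0<x_e\le\tau$, and close it to a cycle $\eta$ with a 3-path from (G1). Add $\Delta s_\eta$, with sign $+$ at $e$ and with $\Delta$ uniform on $(0,\delta_*/2)$. Apply the last part of Lemma B.2 with $Z=\{e\}$, and sum over the at most $n^4$ choices of $e$ and $\eta$. The image is at most $2n^4\tau\delta_*^{-1}\pi\le\pi/n$. ∎

## C A Markov chain on supports

### C.1 Rich supports

For $y\in\mathbb R^{2n}$ and a set $V$ of nodes, let $y[V]$ be the sum of $y$ over the rows in $V$ minus its sum over the columns in $V$. Let $\mathcal H$ be the hyperplane on which the row total equals the column total.

Call $V$ *closed* for $S$ if no edge of $S$ joins a row outside $V$ to a column in $V$. If a matrix supported in $S$ has margins $y$ and $V$ is closed, then $y[V]$ is the sum of its entries across the cut $(V,V^c)$. Conversely, a nonnegative $y\in\mathcal H$ is the margin vector of a nonnegative matrix supported in $S$ if $y[V]\ge0$ for all closed $V$ (Gandy & Veraart, 2017, Theorem 2.3).

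We call $S\subseteq E$ *rich* if

(R1) every row is joined to every column by at least $\sqrt n$ edge-disjoint 3-paths in $S$;

(R2) $b[V]\ge n^{0.9}\min(|V|,|V^c|)$ for every closed $V$.

Let $\Omega$ be the family of rich sets. It is closed under adding edges. Call $S$ *deep* if it is rich and remains so after deleting any one or two edges.

**Lemma C.1.** *(a) If $x\in G$, then $S(x)$ is rich.*

*(b) Let $H$ contain each edge of $E$ independently with probability at least $n^{-1/8}$. Then $H$ is deep with probability at least $1-\exp(-n^{1/3})$.*

*Proof.* (a) An edge lies on at most $n$ of the 3-paths between a given row and column. Greedy selection from (G1) thus gives (R1).

A cut $(V,V^c)$ separates at least $\frac n2\min(|V|,|V^c|)$ pairs of a row and a column, and an edge lies on at most $3n^2$ 3-paths in all. So (G1) gives
$$b[V]\ge\delta_*n^{0.95}\min(|V|,|V^c|)/12$$
for closed $V$, and (R2) follows.

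(b) By (i) and greedy selection, $E$ contains at least $n/2$ edge-disjoint 3-paths between any row and column. Each lies in $H$ with probability at least $n^{-3/8}$.

Put $u=\lceil n^{1/4}\rceil$. Each of the at most $n^{2u}$ submatrices of size $u\times u$ contains at least $n^{3/8}/2$ edges of $H$ in expectation. By Chernoff's bound, with the stated probability every pair keeps at least $\sqrt n+2$ of its paths and every such submatrix contains at least three edges.

Now delete at most two edges. Then (R1) holds, all degrees are at least $\sqrt n$, and no $u\times u$ submatrix is empty. Let $V$ be closed, with rows $I$ and columns $J$. Since $I^c\times J$ is empty, $|J|<u$ or $|I^c|<u$.

In the first case, either $J=\emptyset$ or $|I|\ge\sqrt n\ge2\kappa|J|$. Hence $b[V]\ge n|I|/2\ge n|V|/3$. In the second case the same argument, with rows and columns exchanged, gives $b[V]=-b[V^c]\ge n|V^c|/3$. ∎

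### C.2 Volumes

For connected spanning $S$ and $y\in\mathcal H$, let $\Phi_S(y)$ be the volume of the set of nonnegative matrices with support in $S$ and margins $y$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Phi_S$ is log-concave.

Write $S+e$ and $S-e$ for adding and deleting an edge. Fubini's theorem and translation give
$$\Phi_{S+e}(y)=\int_0^\infty\Phi_S(y-u\beta_e)\,du\quad(e\notin S),\qquad\mathbb P_{S,y}(x_e\ge u)=\frac{\Phi_S(y-u\beta_e)}{\Phi_S(y)}\quad(e\in S).\tag{3}$$
Here $u\ge0$, and $\mathbb P_{S,y}$ is the uniform law on that set of matrices. Put
$$R=n^{1/9},\qquad\ell=n^{1/8},\qquad\mathcal O=\{y\in\mathcal H:\|y-b\|_\infty<n^{0.9}/2\}.$$

**Lemma C.2.** *If $S$ is rich, then $\Phi_S$ is positive and continuous on $\mathcal O$. For every position $e$, the function $\log\Phi_S$ is $R$-Lipschitz on $\mathcal O$ in the direction $\beta_e$.*

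*Proof.* For $y\in\mathcal O$ and closed $V$ we have $y[V]\ge\frac12n^{0.9}\min(|V|,|V^c|)$. So the open set $\mathcal O$ lies in the cone generated by the $\beta_e$ with $e\in S$. This gives positivity, and log-concavity gives continuity.

Take a supergradient of $\log\Phi_S$ at $y\in\mathcal O$. Write its value on $\beta_e$ as $\psi_e=\psi(\text{row of }e)-\psi(\text{column of }e)$, for a function $\psi$ on the nodes. Let $\bar x$ be the mean of $\mathbb P_{S,y}$.

For $e\in S$, the function $\Phi_S$ is nondecreasing in the direction $\beta_e$, so $\psi_e\ge0$. By (3), $\mathbb P_{S,y}(x_e\ge u)\le\exp(-u\psi_e)$, so $\bar x_e\psi_e\le1$.

The sets $V_u=\{\psi>u\}$ are therefore closed. If $u$ is at least a median of $\psi$, then $|V_u|\le n$, and
$$\tfrac12n^{0.9}\int_u^\infty|V_{u'}|\,du'\le\int_u^\infty y[V_{u'}]\,du'\le\sum_{e\in S\text{ with row in }V_u}\bar x_e\psi_e\le n|V_u|.$$
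Thus $|V_u|$ at least halves when $u$ increases by $4n^{0.1}$. The same argument applies to the sets $\{\psi<u\}$ below the median, whose complements are closed. The range of $\psi$ is therefore at most $8n^{0.1}(1+\log_2n)\le R$. ∎

Together with (3), the lemma shows that for rich $S$ and $e\in S$,
$$\mathbb P_{S,b}(x_e\le u)\le Ru,\qquad\text{and}\qquad\Phi_{S-e}(b)\le R\,\Phi_S(b)\ \text{ if }S-e\text{ is rich}.\tag{4}$$
The second bound holds because $\Phi_{S-e}$ is the derivative of $\Phi_S$ in the direction $\beta_e$.

**Lemma C.3.** *If $S$ is rich and $e\in E\setminus S$, then*
$$\Phi_{S+e}(b)^2\,\Phi_S(b+\ell\beta_e)\ge\Phi_S(b)^3.$$

*Proof.* Take $k=\lceil\sqrt n\rceil$ edge-disjoint 3-paths in $S$ between the endpoints of $e$. Let $\zeta_r$ have entries $1,-1,1$ along path $r$, so that its margins are $\beta_e$. Let $\mu_r(x)$ be the smallest entry of $x$ on path $r$, and put $Y=\sum_r\mu_r$ and $\omega_r=\mu_r/Y$.

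By (4), $\mathbb P_{S,b}(\mu_r\le1/(12R))\le1/4$. By Markov's inequality, the convex set
$$O=\{x\in F_S:Y(x)>k/(24R)\}$$
has probability at least $1/2$. On $O$ we have $Y>\ell$. The maps
$$\Psi_\pm(x)=x\pm\ell\sum_r\omega_r(x)\zeta_r$$
therefore send $O$ to nonnegative matrices with margins $b\pm\ell\beta_e$.

These maps move points only within the span of the $\zeta_r$. Use coordinates $z_1,\dots,z_k$ along this span, and note that $\sum_rz_r$ is constant on each slice of $O$. The function $\mu_r$ depends only on $z_r$ and is 1-Lipschitz. Almost everywhere,
$$\frac{\partial\omega_q}{\partial z_r}=\frac{\mu_r'\,(\mathbb I(q=r)-\omega_q)}Y.$$
So the matrix $\ell D\omega$ has absolute column sums at most $\vartheta=48R\ell/k$, and it preserves the subspace of vectors with sum zero. We have $k\vartheta^2=O(n^{-1/36})$.

Since $\vartheta<1$ and the slices are convex, both maps are injective. Their Jacobians satisfy
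$$J_+J_-=\big|\det\big(I-(\ell D\omega)^2\big)\big|\ge(1-\vartheta^2)^k\ge\tfrac12,$$
where the determinant is taken on that subspace. Change of variables and the Cauchy–Schwarz inequality give
$$\Phi_S(b+\ell\beta_e)\,\Phi_S(b-\ell\beta_e)\ge\Big(\int_O\sqrt{J_+J_-}\,d\mathrm{vol}_S\Big)^2\ge\frac{\Phi_S(b)^2}8.$$
Finally, (3), log-concavity and Jensen's inequality give $\Phi_{S+e}(b)\ge\ell\sqrt{\Phi_S(b)\Phi_S(b-\ell\beta_e)}$. Combine the two bounds and use $\ell^2\ge8$. ∎

The next lemma is the curvature bound. For a deep set $S$ and distinct $e,f\in S$, abbreviate $\Phi=\Phi_S(b)$, $\Phi_e=\Phi_{S-e}(b)$ and $\Phi_{ef}=\Phi_{S-e-f}(b)$.

**Lemma C.4.** *If $S$ is deep, then all eigenvalues of the symmetric matrix*
$$\Gamma_{ef}=\sqrt{t_et_f}\left(\frac{\sqrt{\Phi_e\Phi_f}}\Phi-\mathbb I(e\ne f)\frac{\Phi_{ef}}{\sqrt{\Phi_e\Phi_f}}\right),\qquad e,f\in S,$$
*are at least $-3/4$.*

*Proof.* Let $\partial_e$ denote differentiation in the direction $\beta_e$. By (3), $\partial_e\Phi_S=\Phi_{S-e}$ and $\partial_f\Phi_{S-e}=\Phi_{S-e-f}$ on $\mathcal O$. These functions are continuous, and the edges of $S-e$ give directions that span $\mathcal H$. So $\Phi_S$ is twice continuously differentiable on $\mathcal O$.

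By log-concavity, the matrix $(-\partial_e\partial_f\log\Phi_S(b))$ is positive semidefinite. Multiplying row and column $e$ by $\sqrt{t_e\Phi/\Phi_e}$ gives
$$\Gamma\succeq\mathrm{diag}\big(t_e\,\partial_e\log\Phi_{S-e}(b)\big).$$
Call $e$ *exceptional* if its entry on the right is below $-1/2$. The principal submatrix of $\Gamma$ on the other edges has all eigenvalues at least $-1/2$. It suffices to show that all remaining entries of $\Gamma$ are $o(n^{-2})$.

Let $e$ be exceptional and put $\chi=\exp(-\ell/(4\kappa))$. This is smaller than every power of $1/n$. By log-concavity,
$$\Phi_{S-e}(b+\tfrac\ell2\beta_e)\le\chi\Phi_e,\qquad\Phi_{S-e}(b+\ell\beta_e)\le\chi^2\Phi_e.$$
Lemma C.3 for $S-e$ gives $\Phi_e\le\chi\Phi$. With (4), we obtain $\sqrt{\Phi_e\Phi_f}/\Phi\le\sqrt{R\chi}$ for every $f\in S$.

For $f\ne e$, put $S'=S-e-f$. Using in turn (3), log-concavity, Lemma C.2 and Lemma C.3,
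$$\begin{aligned}\chi\Phi_e&\ge\int_0^{1/R}\Phi_{S'}(b+\tfrac\ell2\beta_e-u\beta_f)\,du\\&\ge\int_0^{1/R}\sqrt{\Phi_{S'}(b+\ell\beta_e)\,\Phi_{S'}(b-2u\beta_f)}\,du\\&\ge\frac1{3R}\sqrt{\Phi_{S'}(b+\ell\beta_e)\,\Phi_{ef}}\ \ge\ \frac{\Phi_{ef}^2}{3R\,\Phi_f}.\end{aligned}$$
Thus $\Phi_{ef}/\sqrt{\Phi_e\Phi_f}\le\sqrt{3R\chi}$. Altogether $|\Gamma_{ef}|\le3\kappa\sqrt{R\chi}=o(n^{-2})$ for all $f\in S$. ∎

### C.3 The spectral gap on rich supports

**Proposition C.5.** *For every $g:\Omega\to\mathbb R$,*
$$\min_{c\in\mathbb R}\sum_{S\in\Omega}\pi(F_S)(g(S)-c)^2\le8\sum_{S\in\Omega}\sum_{e\in E\setminus S}\pi(F_S)\big(g(S+e)-g(S)\big)^2.$$

*Proof.* For $0<\theta\le1$, define
$$w(S)=\Phi_S(b)\prod_{e\in E\setminus S}(\theta t_e)\quad\text{for }S\in\Omega,$$
and $w(S)=0$ otherwise. At $\theta=1$ this is proportional to $\pi(F_S)$ on $\Omega$.

Consider the continuous-time chain on $\Omega$ that adds each absent edge at rate $1$ and deletes $e\in S$ at rate $w(S-e)/w(S)$. By (4), the deletion rates are at most $\kappa R$. The chain is irreducible and reversible with respect to $w$. Let $\mathcal L$ be its generator and $\gamma(\theta)$ its spectral gap. Its Dirichlet form is
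$$\mathcal D(g)=\sum_{S\in\Omega}\sum_{e\in E\setminus S}w(S)\big(g(S+e)-g(S)\big)^2.$$
We must show that $\gamma(1)\ge1/8$. Let $\partial\Omega$ be the family of rich sets that are not deep.

*The chain avoids $\partial\Omega$.* Realise it with independent Poisson clocks for each edge: an addition clock of rate $1$, and a deletion clock of rate $\kappa R$ whose rings are accepted with the appropriate probability. Let $H$ be the set of edges whose addition clock rings during $[1-1/(\kappa R),1]$ and whose deletion clock does not.

Whatever the initial state, the state at time $1$ contains $H$. Edges belong to $H$ independently, with probability at least $n^{-1/8}$. By Lemma C.1(b), the time-one kernel $\mathsf P$ satisfies
$$\mathsf P(S,\partial\Omega)\le\exp(-n^{1/3})\quad\text{for all }S\in\Omega.$$
Let $\mathcal Lg=-\gamma g$ with $\gamma=\gamma(\theta)$ and $\sum wg^2=1$. Then $g=\exp(\gamma)\mathsf Pg$. Jensen's inequality and reversibility give
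$$\sum_{S\in\partial\Omega}w(S)g(S)^2\le\exp(2\gamma)\sum_{S\in\Omega}w(S)g(S)^2\,\mathsf P(S,\partial\Omega)\le\exp(2\gamma-n^{1/3}).\tag{5}$$

*The Bochner inequality.* For $S\in\Omega$ and $e\in S$, put $z_e=g(S-e)-g(S)$ if $S-e\in\Omega$, and $z_e=0$ otherwise. Write $\mathcal L=\mathcal L_++\mathcal L_-$ for the parts that add and delete edges. Norms are taken with respect to $w$.

The diagonal terms of $\|\mathcal L_+g\|^2$ sum to $\mathcal D(g)$. Index its other terms, and those of $2\langle\mathcal L_+g,\mathcal L_-g\rangle$, by a set $S$ and an ordered pair of distinct edges $e,f\in S$ with $S-e-f\in\Omega$. Put $z_{ef}=g(S-e-f)-g(S)$. After symmetrising in $e$ and $f$, the coefficient of $w(S-e-f)$ is
$$(z_e-z_{ef})(z_f-z_{ef})+z_e(z_e-z_{ef})+z_f(z_f-z_{ef})=(z_e+z_f-z_{ef})^2-z_ez_f.$$
Dropping the square, we obtain
$$\|\mathcal Lg\|^2\ge\mathcal D(g)+\sum_{S\in\Omega}\Theta(S),$$
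where
$$\Theta(S)=\frac{\big(\sum_ew(S-e)z_e\big)^2}{w(S)}-\sum_{e\ne f}w(S-e-f)z_ez_f.$$

If $S$ is deep, then $\Theta(S)$ is the quadratic form of $\theta\Gamma$ at the vector $(\sqrt{w(S-e)}\,z_e)_e$. By Lemma C.4, the deep sets contribute at least $-\frac34\mathcal D(g)$ in total.

If $S\in\partial\Omega$, then $w(S-e-f)\le\kappa R\,w(S-e)$ gives
$$\Theta(S)\ge-n^2\kappa R\sum_ew(S-e)z_e^2.$$
Each rich $S-e$ here also belongs to $\partial\Omega$, and
$$w(S-e)z_e^2\le2w(S-e)g(S-e)^2+2\kappa R\,w(S)g(S)^2.$$
Since $\|\mathcal Lg\|^2=\gamma^2$ and $\mathcal D(g)=\gamma$, the bound (5) yields
$$\gamma^2\ge\frac\gamma4-n^{O(1)}\exp(2\gamma-n^{1/3}),\tag{6}$$
uniformly in $\theta\in(0,1]$.

*Continuity.* For large $n$, inequality (6) excludes the value $\gamma=1/8$. The generator depends continuously on $\theta\in[0,1]$. At $\theta=0$ it is triangular with diagonal entries $-|E\setminus S|$. So $-\mathcal L$ then has a simple eigenvalue $0$, and all its other eigenvalues are at least $1$. The second smallest eigenvalue is continuous in $\theta$ and never equals $1/8$. Hence $\gamma(1)>1/8$. ∎

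## D Proof of the polynomial bound

*Proof of Theorem 3.3.* Fix $h\in L^2(\pi)$. For $S\in\Omega$, put
$$F_S^\circ=\{x\in F_S:x_e>\tau\text{ for all }e\in S\},$$
and let $g(S)$ be the mean of $h$ on $F_S^\circ$. By (4), the subset $F_S'\subseteq F_S^\circ$ on which all entries in $S$ exceed $3\tau$ has at least half the mass of $F_S$.

*Within a support.* We first show that
$$\Sigma:=\sum_{S\in\Omega}\int_{F_S^\circ}(h-g(S))^2d\pi\le n^{O(1)}\mathcal E(h).\tag{7}$$
By (R1), a breadth-first spanning tree of $S$ has fundamental cycles of length at most eight. Use the $d<n^2$ non-tree entries as coordinates. The coordinate directions are then the circulations of these cycles, and $\pi$ is a multiple of Lebesgue measure on $F_S$.

Put $\sigma=\tau/n^2$, so that $F_S^\circ+[0,\sigma]^d\subseteq F_S$. For $x\in F_S^\circ$, let $\tilde h(x)$ be the average of $h$ over $x+[0,\sigma]^d$.

Changing one coordinate at a time expresses $\tilde h(x)-h(x)$ as an average of sums of $d$ differences of $h$ along 8-local moves. Similarly, each weak partial derivative of $\tilde h$ is $1/\sigma$ times an average of such differences. For fixed shifts, the two ends of each move range over translates of $F_S^\circ$ inside $F_S$. The marginals are thus at most $\pi$, even after summing over $S$. Lemma B.1 gives
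$$\sum_{S\in\Omega}\int_{F_S^\circ}\big((h-\tilde h)^2+|\nabla\tilde h|^2\big)d\pi\le n^{O(1)}\mathcal E(h).$$

On a bounded convex open set with the uniform law, the variance of a function is at most the squared diameter times the mean of its squared gradient (Payne & Weinberger, 1960; Bebendorf, 2003). The set $F_S^\circ$ is convex, with diameter at most $\kappa n^2$. Applying this inequality to $\tilde h$ proves (7).

*Between supports.* For $S\in\Omega$ and $e\in E\setminus S$, close $e$ to a cycle $\eta$ with a 3-path in $S$. For $x\in F_S'$, put $y=x+\Delta s_\eta$, with sign $+$ at $e$ and with $\Delta$ uniform on $(\tau,2\tau)$. This is a 4-local move, and $y\in F_{S+e}^\circ$. By Lemma B.2, the image of $\pi|_{F_S'}$ is at most $(1+\kappa)\tau^{-1}\pi$. Write
$$g(S+e)-g(S)=\big(g(S+e)-h(y)\big)+\big(h(y)-h(x)\big)+\big(h(x)-g(S)\big).$$
Square, integrate over $x\in F_S'$ and $\Delta$, and sum over $S$ and $e$. Each face occurs at most $n^2$ times as a source and at most $n^2$ times as a target. Lemma B.1 and (7) give
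$$\sum_{S\in\Omega}\sum_{e\in E\setminus S}\pi(F_S)\big(g(S+e)-g(S)\big)^2\le n^{O(1)}\big(\Sigma+\mathcal E(h)\big)\le n^{O(1)}\mathcal E(h).\tag{8}$$

*The spectral gap.* Let $c$ attain the minimum in Proposition C.5. By Lemma C.1(a) and (G2), $G\subseteq\bigcup_{S\in\Omega}F_S^\circ$. So (7), (8) and Proposition C.5 give
$$\int_G(h-c)^2d\pi\le n^{O(1)}\mathcal E(h).$$
Adding Proposition B.4, applied to $h-c$, we obtain
$$\int(h-c)^2d\pi\le\frac{14}n\int(h-c)^2d\pi+n^{O(1)}\mathcal E(h).$$
Hence $\mathrm{Var}_\pi(h)\le n^C\mathcal E(h)$ for a constant $C$ depending only on $m$.

*Mixing.* Since $K$ is reversible and positive semidefinite, $\mu\le M\pi$ implies
$$\|\mu K^N-\pi\|_{TV}\le\tfrac12\sqrt M\,(1-n^{-C})^N.$$
This gives the stated number of steps.

Finally, omit the constant factor $\exp(-\lambda\cdot x)$ from (1). Every entry is at most $\kappa n$, so the total mass is at most $(2\kappa n)^{n^2}$. A matrix $x$ supported on a tree is an atom of mass at least $\kappa^{-n^2}$. Therefore $\delta_x\le(2\kappa^2n)^{n^2}\pi$. ∎

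## References

Bakry, D., Barthe, F., Cattiaux, P. & Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electronic Communications in Probability* **13**, 60–66.

Bebendorf, M. (2003). A note on the Poincaré inequality for convex domains. *Zeitschrift für Analysis und ihre Anwendungen* **22**, 751–756.

Borgwardt, S., De Loera, J. A. & Finhold, E. (2018). The diameters of network-flow polytopes satisfy the Hirsch conjecture. *Mathematical Programming* **171**, 283–309.

Boudou, A.-S., Caputo, P., Dai Pra, P. & Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis* **232**, 222–258.

Chen, X., Chen, Z., Yin, Y. & Zhang, X. (2025). Rapid mixing on random regular graphs beyond uniqueness. Preprint.

Chen, Z. & Wang, S. (2026). High-dimensional ultra-log-concave distributions. arXiv:2609.23994.

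Diaconis, P., Lebeau, G. & Michel, L. (2012). Gibbs/Metropolis algorithms on a convex polytope. *Mathematische Zeitschrift* **272**, 109–129.

Fu, W., Qin, Q. & Wang, G. (2026). Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

Gandy, A. & Veraart, L. A. M. (2017). A Bayesian methodology for systemic risk assessment in financial networks. *Management Science* **63**, 4428–4446. Numbering follows the accepted version of May 2016.

Glaviano, G. & Miccichè, S. (2026). WEST: an ergodic algorithm for randomizing weighted networks with fixed strength sequences. arXiv:2612.28924.

Göbel, A., Jenssen, M., Michelen, M., Pappik, M., Perkins, W. & Schiller, L. (2026). A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.

Kondratiev, Y., Kuna, T. & Ohlerich, N. (2013). Spectral gap for Glauber type dynamics for a special class of potentials. *Electronic Journal of Probability* **18**.

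Laddha, A. & Vempala, S. (2020). Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. arXiv:2009.11338.

Madras, N. & Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *Annals of Applied Probability* **12**, 581–606.

Narayanan, H. & Srivastava, P. (2022). On the mixing time of coordinate hit-and-run. *Combinatorics, Probability and Computing* **31**, 320–332.

OpenAI (2026). Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math.

Payne, L. E. & Weinberger, H. F. (1960). An optimal Poincaré inequality for convex domains. *Archive for Rational Mechanics and Analysis* **5**, 286–292.

Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. *Communications in Mathematical Physics* **79**, 181–188.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* **34**, 335–343.

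Scott, J. & Gandy, A. (2018). State-dependent kernel selection for conditional sampling of graphs. arXiv:1809.06758.

Scott, J. A. & Gandy, A. (2021). Approximate conditional sampling for pattern detection in weighted networks. arXiv:2109.09104.

Smith, A. (2014). Analysis of convergence rates of some Gibbs samplers on continuous state spaces. arXiv:1108.5415.
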